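\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathsf{E}}
\renewcommand{\P}{\mathsf{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\NN}{\mathrm{NN}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Nearest Neighbours of Noisy Signals:\\ Why Every Norm Works}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the $K$-nearest-neighbour classifier ($K$-NN) is Bayes
consistent for signals observed in Gaussian noise, in every separable Banach
space. The joint law of signal and label is arbitrary, provided the signal
lies in countably many translates of the Cameron--Martin space of the noise.
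No assumption is made on the norm, on the spectrum of the noise or on the
continuity of the posterior. The proof combines a convexity inequality for
the measures of balls with a theorem that decouples the radius of a
neighbourhood from its centre. The result is sharp for Gaussian classes. Two
such classes with a common Cameron--Martin space are classified consistently
in every norm if and only if their covariances differ by a relative
perturbation of trace class. In particular, failure occurs in natural
problems: in $L^2$, $K$-NN asymptotically assigns two Brownian motions to the
same class whenever their volatilities differ by a factor of less than two,
although the Bayes risk is zero.
\end{abstract}

\section{Introduction}

The \emph{$K$-nearest-neighbour} classifier ($K$-NN) labels a test object by
a vote among the $K$ closest of $m$ training objects. Since it uses only
distances, it can be applied to curves, images and spectra in whatever norm
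suits the application. In finite dimension this freedom is safe. The risk
converges to the Bayes risk when $K\to\infty$ and $K/m\to0$, and for $K=1$ it
is asymptotically at most twice the Bayes risk \cite{CH,Stone,DGL}. In
infinite dimension both statements are false in general \cite{CG}. Pestov
\cite{Pestov} has shown that, among complete separable metric spaces, they
hold for all distributions exactly in those of $\sigma$-finite Nagata
dimension, a class that excludes Hilbert space.

Graepel and Herbrich \cite{GH} asked why a classifier that sees nothing but
distances should work. For functional data the answer has to come from the
distribution. We study the standard model for such data, in which an object
is a random \emph{signal plus Gaussian noise}. We show that $K$-NN is
consistent in this model \emph{in every norm} and \emph{for every law} of
signals of finite energy (Theorem~\ref{thm:main}). This includes any two
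Gaussian classes with equal covariance. For Brownian noise, finite energy
means one derivative in $L^2$, and no lower order of smoothness suffices
(Theorem~\ref{thm:brown}). For Gaussian classes with unequal covariances we
obtain an exact criterion (Theorem~\ref{thm:trace}). Equivalence of the two
laws is governed by the Hilbert--Schmidt condition of Feldman and H\'ajek,
whereas consistency of $K$-NN in every norm is governed by a \emph{trace
class} condition.

The usual route to consistency in a metric space is due to C\'erou and
Guyader \cite{CG}. It requires that averages of the posterior over small
balls converge to its value at the centre. This convergence must hold almost
everywhere: convergence in probability is not enough, because the radius used
by $K$-NN depends on the test object \cite{Pestov}. For general functions it
can fail even under a Gaussian measure \cite{Preiss,PRT}; see also
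\cite{LDT1,LDT2} for recent work on differentiation in infinite dimension.
Gy\"orfi, Pestov, Walk and Weiss \cite{GPWW} give another sufficient
condition and ask how to verify it for functional data. The closest positive
result known to us is that of Ba\'{\i}llo, Cuevas and Cuesta-Albertos
\cite{BCC}, who treat a family of Gaussian processes with triangular
covariances by computing the posterior explicitly. Other guarantees change
the classifier, by projecting the data \cite{BBW} or by using prototypes
\cite{HKSW,GW}. On the negative side, Hall, Marron and Neeman \cite{HMN}
observed that nearest neighbours favour the class of smaller variance when
the dimension grows and the sample is fixed. In our examples the distribution
is fixed and the effect survives an unlimited sample.

Section~\ref{sec:model} introduces the model, and Section~\ref{sec:knn}
reduces $K$-NN to a question about balls. Section~\ref{sec:fixed} answers
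this question for balls of a deterministic radius. Section~\ref{sec:decouple}
shows how to pass to a radius that depends on the centre, and
Section~\ref{sec:main} derives the main theorem. Section~\ref{sec:gauss}
proves the converse results by comparing $K$-NN with a kernel classifier of
small bandwidth, a point of view taken in \cite{GH}.

We write $\P$ and $\E$ for probability and expectation, and $O_{\P}$ and
$o_{\P}$ for orders in probability.

\section{Learning from signals in Gaussian noise}\label{sec:model}

The objects lie in an infinite-dimensional separable Banach space
$(\cO,\|\cdot\|)$ with closed balls $B(x,r)$. The \emph{noise} $W$ is a
centred Gaussian element of $\cO$ whose law $\gamma$ has full support. Its
\emph{Cameron--Martin space} $\cH\subset\cO$ has inner product
$\ip{\cdot}{\cdot}$ and norm $|\cdot|$. For Brownian motion,
$|h|^2=\int h'(t)^2\,dt$. We use the following standard facts \cite{Bogachev}.

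\begin{itemize}
\item There are an orthonormal basis $(e_i)$ of $\cH$, with dense span in
$\cO$, and continuous linear coordinates $x\mapsto x_i$ that separate the
points of $\cO$, such that the $W_i$ are independent standard normal,
$W=\sum_iW_ie_i$ almost surely, and $\cH=\{x:\sum_ix_i^2<\infty\}$.
\item For $\theta\in\cH$ put $\hat\theta(x)=\sum_i\theta_ix_i$. The law of
$\theta+W$ has density $\Lambda^\theta=\exp(\hat\theta-|\theta|^2/2)$ with
respect to $\gamma$. For $\theta\notin\cH$ it is singular to $\gamma$.
\item The measure $\gamma$ is log-concave.
\item A Borel function that is Lipschitz along $\cH$ has all moments. With
$\nabla$ the gradient along $\cH$, the Poincar\'e inequality
$\Var f(W)\le\E|\nabla f(W)|^2$ holds.
\end{itemize}

A labelled object is a pair $(X,Y)$ with $Y\in\{-1,+1\}$ and
\begin{equation}\label{eq:model}
X=\Theta+W,\qquad W\text{ independent of }(\Theta,Y).
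\end{equation}
We call the \emph{signal} $\Theta$ \emph{admissible} if $\Theta\in D+\cH$
almost surely for some countable set $D\subset\cO$. Thus any signal of finite
energy is admissible, with no moment condition, and it may be added to one of
countably many arbitrary templates.

The risk of a classifier $g$ is $R(g)=\P[g(X)\ne Y]$. Its minimum is the
Bayes risk $R^*=\E\min(\eta(X),1-\eta(X))$, where $\eta(x)=\P[Y=+1\mid X=x]$.
The posterior $\eta$ can be very irregular. If the two classes have fixed
signals whose difference is not in $\cH$, then $\eta$ takes each of the values
$0$ and $1$ with positive probability in every ball.

Our basic quantity is
\[
\varphi_r(x)=-\log\gamma(B(x,r)),\qquad\varphi_\infty=0,
\]
which was studied at a random centre by Dereich and Lifshits \cite{DL}. It is
finite, even in $x$, and jointly convex in $(x,r)$ by log-concavity. Hence it
is continuous in $r$, and by nesting of balls also in $x$. In particular all
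spheres are $\gamma$-null. Let $\pi_{x,r}$ be $\gamma$ conditioned on
$B(x,r)$.

\begin{lem}\label{lem:basic}
The function $\varphi_r$ is smooth along $\cH$, with
\[
\ip{\nabla\varphi_r(x)}{h}=\int\hat h\,d\pi_{x,r},\qquad
0\le\nabla^2\varphi_r\le I .
\]
For $0<r'\le r\le\infty$ the function $\psi=\varphi_{r'}-\varphi_r\ge0$
satisfies $|\nabla\psi|^2\le2\psi$. Consequently $\sqrt\psi$ is $1$-Lipschitz
along $\cH$, $\psi(W-a)$ has all moments for each $a\in\cO$, and
$\Var\psi(W)\le2\E\psi(W)$.
\end{lem}

\begin{proof}
For $h\in\cH$ the formula for $\Lambda^{-h}$ gives
$\varphi_r(x+h)=\varphi_r(x)+|h|^2/2-\log\int e^{-\hat h}\,d\pi_{x,r}$. This
yields the gradient and shows that the Hessian is $I$ minus a covariance. The
Hessian is non-negative by convexity. So $\nabla^2\psi\le I$, whence
$0\le\psi(x-\nabla\psi(x))\le\psi(x)-|\nabla\psi(x)|^2/2$.
\end{proof}

\section{The $K$-nearest-neighbour classifier}\label{sec:knn}

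The training sample consists of $m$ independent copies of $(X,Y)$, and the
test pair $(X,Y)$ is independent of it. The classifier $\NN_K$ returns the
majority label among the $K$ training objects closest to $X$. Distance ties
have probability zero, and voting ties may be broken arbitrarily. We always
take $K=K_m$ with $1\le K<m$ and $K/m\to0$.

Let $\mu_\pm=\P[X\in\cdot\,,Y=\pm1]$ and $\mu=\mu_++\mu_-$. Let $\rho_m$ be
the distance from $X$ to its $(K+1)$-st neighbour, and put
\[
U_m=\mu(B(X,\rho_m)),\qquad \eta_m=\mu_+(B(X,\rho_m))/U_m .
\]
Given $X$, the variable $U_m$ is the $(K+1)$-st smallest of $m$ independent
uniform variables. Thus $\E U_m\le2K/m$ and $\E U_m^{-1}=m/K$, so that for
every $M>0$
\begin{equation}\label{eq:mass}
\P\Big[\frac{K}{Mm}\le U_m\le\frac{MK}{m}\Big]\ge1-\frac3M .
\end{equation}
Given $X$ and $\rho_m$, the number of positive votes is binomial with
parameters $K$ and $\eta_m$. The plug-in inequality \cite[Theorem~2.2]{DGL}
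therefore gives
\begin{equation}\label{eq:plugin}
\E R(\NN_K)-R^*\le2\E|\eta_m-\eta(X)|+K^{-1/2}.
\end{equation}
Our aim is to show that $\eta_m-\eta(X)\to0$ in probability. By
\eqref{eq:mass}, this is a statement about balls of prescribed \emph{mass}.
We begin with the easier case of prescribed \emph{radius}.

\section{The likelihood ratio as the limit of a ratio of balls}
\label{sec:fixed}

A distance-based classifier has no access to the likelihood ratio
$\Lambda^\theta$. What it sees is
\[
\Lambda_r^\theta(x)=\frac{\P[\theta+W\in B(x,r)]}{\P[W\in B(x,r)]}
=\exp\big(\varphi_r(x)-\varphi_r(x-\theta)\big),\qquad\theta\in\cO .
\]
At centres $x\in\cH$ the limit of this ratio is described by the classical
Onsager--Machlup functional \cite{Bogachev}. These centres form a null set,
and we need typical ones. The key observation is that $\Lambda_r^\theta$
shares one property with a true likelihood ratio: a false signal is not
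favoured on average.

\begin{lem}\label{lem:key}
For every $r>0$ and every $\theta\in\cO$ we have $\E\Lambda_r^\theta(W)\le1$.
\end{lem}

\begin{proof}
First replace $\cO$ by the span of $e_1,\dots,e_d$, and $W$ by
$W^{(d)}=\sum_{i\le d}W_ie_i$. By Lemma~\ref{lem:basic},
$\varphi_r(x)-|x|^2/2$ is concave. Hence
\[
(x,\theta)\mapsto\exp\big(\varphi_r(x)-|x|^2/2-\varphi_r(x-\theta)\big)
\]
is log-concave, and it is invariant under $(x,\theta)\mapsto(-x,-\theta)$. By
the Pr\'ekopa--Leindler inequality \cite{Prekopa}, its integral over $x$ is
largest at $\theta=0$. This is the claim in dimension $d$.

Now fix $\theta$ in the span of finitely many $e_i$. Since $W^{(d)}\to W$ and
spheres are null, the $d$-dimensional ratio at $W^{(d)}$ converges almost
surely to $\Lambda_r^\theta(W)$, and Fatou's lemma applies. Such $\theta$ are
dense and $\varphi_r$ is continuous, so Fatou's lemma also gives the general
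case.
\end{proof}

For $\theta\in\cH$, the oscillation of $\hat\theta$ on a ball is measured by
\begin{equation}\label{eq:c}
c_r^\theta(x)=\int\cosh\big(2\hat\theta(y)-2\hat\theta(x)\big)\,\pi_{x,r}(dy)
=\frac{e^{2|\theta|^2}}2\sum_\pm e^{\mp2\hat\theta(x)}\Lambda_r^{\pm2\theta}(x)
\ \ge1 .
\end{equation}

\begin{lem}\label{lem:fixed}
\textup{(a)} For $\theta\in\cH$ we have $\E c_r^\theta(W)\le e^{8|\theta|^2}$,
and $\E c_r^\theta(W)\to1$ as $r\to0$.

\textup{(b)} Let $\Pi$ be a finite measure carried by countably many cosets
of $\cH$, with $\Pi(\cH)=0$. Then $\int\Lambda_r^\theta(W)\,\Pi(d\theta)\to0$
in probability as $r\to0$.
\end{lem}

\begin{proof}
(a) Given $W$, draw $W'$ from $\pi_{W,r}$. Lemma~\ref{lem:key} says that
\begin{equation}\label{eq:subg}
\E e^{\hat h(W')}\le e^{|h|^2/2},\qquad h\in\cH .
\end{equation}
Put $\zeta=\hat\theta(W')-\hat\theta(W)$. By Cauchy--Schwarz,
$\E e^{t\zeta}\le e^{2t^2|\theta|^2}$ for all real $t$. This gives the stated
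bound, and also $\E\zeta^2\le4|\theta|^2$ uniformly in $r$. If $\theta$ is a
finite combination of the $e_i$, then $\hat\theta$ is continuous and
$|\zeta|=O(r)$. By approximation, $\zeta\to0$ in $L^2$ for every
$\theta\in\cH$. The exponential bound makes $\cosh2\zeta$ uniformly
integrable, and (a) follows.

(b) By Lemma~\ref{lem:key} we may discard a part of $\Pi$ of arbitrarily
small mass. It therefore suffices to treat a measure carried by
$\{a+h:|h|\le M\}$, with $a\notin\cH$ fixed. Put
$g(x)=\varphi_r(x-a)-\varphi_r(x)$ and $b=\E g(W)$. For $h\in\cH$, convexity
and the Hessian bound give
\[
2\varphi_r(x-a/2)\le\varphi_r(x-a+h)+\varphi_r(x-h)
\le\varphi_r(x-a)+\varphi_r(x)+\ip{\nabla g(x)}{h}+|h|^2 .
\]
Choose $h=-\nabla g(x)/2$ and take expectations. By symmetry and convexity
$\E\varphi_r(W-a/2)\ge\E\varphi_r(W)$, so
\[
\Var g(W)\le\E|\nabla g(W)|^2\le4b .
\]
By Lemma~\ref{lem:basic} and the continuity of the coordinates,
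$\ip{\nabla g(x)}{e_i}\to-a_i$ uniformly in $x$ as $r\to0$. Since
$\sum_ia_i^2=\infty$, it follows that $b\to\infty$. Moreover
$g(W)=b+O_\P(\sqrt b)$ and $|\nabla g(W)|=O_\P(\sqrt b)$.

For $|h|\le M$, convexity at the point $x-a$ gives
\[
\Lambda_r^{a+h}(x)\le e^{-g(x)+M|\nabla g(x)|}\;e^{\ip{\nabla\varphi_r(x)}{h}} .
\]
At $x=W$ the first factor does not depend on $h$ and tends to zero in
probability. The second has expectation at most $e^{M^2/2}$, by
\eqref{eq:subg} and Jensen's inequality. Its integral over $h$ is therefore
bounded in probability.
\end{proof}

\section{Decoupling the radius from the test object}\label{sec:decouple}

Lemma~\ref{lem:fixed} leaves a small exceptional set for each radius. The
danger is that every test object selects a radius for which it is
exceptional, as does happen in general metric spaces \cite{Pestov}. We now
show that under a Gaussian measure a small move of the test object prevents
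this.

The function $r\mapsto\E\varphi_r(W)$ decreases continuously from $\infty$ to
$0$. Choose radii $\infty=r_0>r_1>\cdots$, tending to zero, such that
$f_j=\varphi_{r_j}$ satisfies $\E f_j(W)=j$. Put $\Delta_j=f_{j+1}-f_j$. Then
$\E\Delta_j(W)=1$, and $\E\Delta_j(W)^2\le3$ by Lemma~\ref{lem:basic}. For an
integer $\ell\ge1$ define $J=J_\ell(x)$ by $f_J(x)\le\ell<f_{J+1}(x)$, so that
\begin{equation}\label{eq:level}
e^{-\ell}\le\gamma(B(x,r_J))\le e^{-\ell+\Delta_J(x)} .
\end{equation}
For each $x$ we have $J_\ell(x)\to\infty$ as $\ell\to\infty$.

If $f_\ell(W)$ has a large standard deviation $\sigma$, then $J$ ranges over
about $\sigma$ values. We shall find a vector field of length about one along
which $f_\ell$ grows at rate $\sigma$. After a short random move along this
field, the new position says little about $J$. The field is the one behind
the Stein kernel of Gaussian analysis \cite{Chatterjee,NP}, and averaging
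over such moves is in the spirit of \cite{DLS}.

We regard a vector field $v$ on $\mathbb R^d$ as a map from $\cO$ to the span
of $e_1,\dots,e_d$, depending on the first $d$ coordinates. Its Gaussian
divergence is $v^*(x)=\sum_{i\le d}x_iv_i(x)-\tr Dv(x)$.

\begin{lem}\label{lem:field}
Let $f=\varphi_r$ and $\sigma^2=\Var f(W)\ge1$. There are $d$ and a $C^1$
vector field $v$ on $\mathbb R^d$, with $Dv$ symmetric and
$\|Dv\|_{\mathrm{op}}\le1/2$, such that under $\gamma$
\[
\E(v^*)^2=\E\big(|v|^2+\|Dv\|_{\mathrm{HS}}^2\big)\le1,\qquad
\E\big|\ip{\nabla f}{v}-\sigma\big|\le4 .
\]
\end{lem}

\begin{proof}
Let $\bar f$ be the conditional expectation of $f$ given the first $d$
coordinates, and let $\bar\sigma^2\le\sigma^2$ be its variance. Then $\bar f$
is $C^2$ with $0\le\nabla^2\bar f\le I$. With $\xi$ standard normal in
$\mathbb R^d$, put
\[
V(x)=\int_0^1\E\,\nabla\bar f\big(tx+\sqrt{1-t^2}\,\xi\big)\,dt,\qquad
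v=V/\sigma .
\]
Clearly $0\le DV\le I/2$. Mehler's formula gives $V^*=\bar f-\E\bar f$
\cite{NP}. Gaussian integration by parts now gives
$\bar\sigma^2=\E(V^*)^2=\E(|V|^2+\|DV\|_{\mathrm{HS}}^2)$, and shows that
$\Gamma=\ip{\nabla\bar f}{V}$ has mean $\bar\sigma^2$.

We claim that $\Var\Gamma\le9\bar\sigma^2$. Let $(\beta_t)$ be a standard
Brownian motion in $\mathbb R^d$ and $A_t=\E[\nabla\bar f(\beta_1)\mid\beta_t]$.
Then $A_t$ is a $1$-Lipschitz function of $\beta_t$, and
$dA_t=H_t\,d\beta_t$ with $\|H_t\|_{\mathrm{op}}\le1$. Given $\beta_1$, the
law of $\beta_t$ is $N(t\beta_1,t(1-t)I)$, so
$V(\beta_1)=\E[\int_0^1A_t\,dt\mid\beta_1]$. Hence $\Gamma(\beta_1)$ is the
conditional expectation, given $\beta_1$, of
\[
\int_0^1\ip{A_1}{A_t}\,dt
=\int_0^1|A_t|^2\,dt+\int_0^1\Big\langle\int_0^sA_t\,dt,\;H_s\,d\beta_s\Big\rangle .
\]
The first term on the right has mean $\bar\sigma^2$ by It\^o's isometry. Its
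square root is a $1$-Lipschitz function of the path in the supremum norm, so
its variance is at most $4\bar\sigma^2$ by the Poincar\'e inequality. The
second term has variance at most $\bar\sigma^2$. This proves the claim.

Finally, $\bar\sigma\to\sigma$ and $\nabla\bar f\to\nabla f$ in $L^2$ as
$d\to\infty$, by martingale convergence. Therefore
$\E|\ip{\nabla f}{v}-\sigma|\le3+o(1)$.
\end{proof}

\begin{thm}\label{thm:decouple}
For every $\eps\in(0,1)$ there is $\delta=\delta(\eps)\in(0,\eps)$, depending
on nothing else, with the following property. Let $\ell\ge1$ be an integer
and let $C_0,C_1,\dots$ be Borel sets with $\gamma(C_j)\le\delta$. Then for
all $x$ outside a set of $\gamma$-measure at most $\eps$ there is $h\in\cH$
with $|h|\le\eps$ such that neither $x+h$ nor $x-h$ lies in $C_{J_\ell(x)}$.
\end{thm}

\begin{proof}
Put $f=f_\ell$, $\sigma^2=\Var f(W)$, $M=36/\eps$ and
$N=\lceil M(\sigma+1)\rceil$. Set $f_j=0$ for $j<0$. By
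Lemma~\ref{lem:basic}, $\Var f_{\ell\pm N}(W)\le2\sigma^2+4N$. Chebyshev's
inequality thus gives
\[
\gamma\{|J-\ell|>N\}\le\gamma\{f_{\ell+N}\le\ell\}+\gamma\{f_{\ell-N}>\ell\}
\le10/M .
\]
If $\sigma\le192M^3$, then $N$ is bounded in terms of $\eps$. In this case we
take $h=0$ and use the union bound over $|j-\ell|\le N$.

Suppose that $\sigma>192M^3$. Then $N\le3M\sigma$ and
$4M\sqrt N\le\sigma/2$. Take $v$ from Lemma~\ref{lem:field}, and let $G$ be
the set on which
\begin{gather*}
|J-\ell|\le N,\qquad f_{\ell+N}-f_{\ell-N}\le MN,\qquad |v^*|\le M,\\
|v|^2+\|Dv\|^2_{\mathrm{HS}}\le M,\qquad|\ip{\nabla f}{v}-\sigma|\le M .
\end{gather*}
By Markov's inequality $\gamma(G^c)\le18/M=\eps/2$. Put $G_j=G\cap\{J=j\}$
and $\tau=\eps/M$.

For $|s|\le\tau$, the map $T_s(x)=x+sv(x)$ is a diffeomorphism in the first
$d$ coordinates and fixes the others. It moves points of $G$ by at most
$\eps$ in the norm of $\cH$. The change of variables formula reads
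$\int u(T_sx)\,w_s(x)\,\gamma(dx)=\int u\,d\gamma$, where
\[
w_s=\det(I+sDv)\exp\Big(-s\sum_ix_iv_i-\frac{s^2|v|^2}2\Big).
\]
Since $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, we have $w_s\ge e^{-2M}$ on $G$.
Hence
\begin{equation}\label{eq:time}
\int_{-\tau}^\tau\gamma\{x\in G_j:T_sx\in C_j\}\,ds
\le e^{2M}\int_{C_j}\operatorname{Leb}\{s\in[-\tau,\tau]:T_s^{-1}y\in G_j\}\,
\gamma(dy).
\end{equation}

We bound the diameter of the set of times on the right. Suppose that
$y=T_sx=T_{s'}x'$ with $x,x'\in G_j$. As $v$ is $\frac12$-Lipschitz,
$|x-x'|\le2\sqrt M\,|s-s'|$. Taylor's formula and the definition of $G$ give
$|f(y)-f(x)-s\sigma|\le2$, and likewise for $(x',s')$. So
\[
\sigma|s-s'|\le4+|f_j(x)-f_j(x')|+|(f-f_j)(x)-(f-f_j)(x')| .
\]
On $G_j$ we have $\ell-\Delta_j<f_j\le\ell$. Because $\sqrt{\Delta_j}$ is
$1$-Lipschitz and $x,x'$ are within distance one of $y$, the second term is
at most $2\Delta_j(y)+2$. The function $f-f_j$ has constant sign, and
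$\sqrt{|f-f_j|}$ is $1$-Lipschitz and at most $\sqrt{MN}$ at $x$ and $x'$. So
the third term is at most
\[
2\sqrt{MN}\,|x-x'|\le4M\sqrt N\,|s-s'|\le\sigma|s-s'|/2 .
\]
We conclude that $|s-s'|\le(12+4\Delta_j(y))/\sigma$.

By Cauchy--Schwarz, the right side of \eqref{eq:time} is at most
$19e^{2M}\sqrt\delta/\sigma$. At most $2N+1\le7M\sigma$ of the sets $G_j$ are
non-empty, so $\sigma$ cancels when we sum over $j$:
\[
\int_{-\tau}^\tau\gamma\{x\in G:T_sx\in C_{J(x)}\}\,ds\le133Me^{2M}\sqrt\delta .
\]
Choose $\delta$ so small that this is at most $\tau\eps/2$. Then for some
$s\in[0,\tau]$ the values of the integrand at $s$ and $-s$ add up to at most
$\eps/2$. Take $h=sv(x)$.
\end{proof}

To return from $x\pm h$ to $x$, call a Borel function $u\ge0$ \emph{tame} if
\[
u(x)\le\tfrac12e^{|h|^2/2}\big(u(x+h)+u(x-h)\big)
\qquad\text{for all }x\in\cO,\ h\in\cH .
\]
Mixtures of tame functions are tame. By Lemma~\ref{lem:basic},
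$\nabla^2\log\Lambda_r^\theta\ge-I$, so $\Lambda_r^\theta$ is tame. By
\eqref{eq:c}, the same holds for $c_r^\theta$, which we set to zero on the
$\cH$-invariant null set where the series for $\hat\theta$ diverges.

Let $u_r$ be tame functions with $\gamma\{u_r>c\}\le\delta(\eps)$ for all
small $r$. Theorem~\ref{thm:decouple}, with $C_j=\{u_{r_j}>c\}$ for large $j$
and $C_j=\emptyset$ otherwise, gives
\begin{equation}\label{eq:transfer}
\limsup_{\ell\to\infty}\gamma\big\{x:u_{r_{J(x)}}(x)>e^{\eps^2/2}c\big\}\le\eps .
\end{equation}
With $C_j=\{\Delta_j>1/\delta\}$ and the Lipschitz property of
$\sqrt{\Delta_j}$, it also gives
\begin{equation}\label{eq:tight}
\Delta_{J(W)}(W)=O_\P(1)\qquad\text{uniformly in }\ell .
\end{equation}

\section{The consistency of $K$-NN in every norm}\label{sec:main}

We can now show that $\eta_m-\eta(X)\to0$ in probability. Let $\Pi$ be a
finite measure carried by countably many cosets of $\cH$, and let
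$\nu=\Pi*\gamma$. The cosets other than $\cH$ contribute a measure singular
to $\gamma$. So the absolutely continuous part of $\nu$ has density
$p(x)=\int_\cH\Lambda^\theta(x)\,\Pi(d\theta)$. We first prove that, as
$\ell\to\infty$,
\begin{equation}\label{eq:lebesgue}
e^{\ell}\,\big|\nu-p(x)\gamma\big|\big(B(x,r_{J(x)})\big)\longrightarrow0
\quad\text{in $\gamma$-probability.}
\end{equation}
Here $|\nu-p(x)\gamma|$ is the total variation measure, with the number
$p(x)$ held fixed.

Fix $\eps\in(0,1)$ and let $\delta=\delta(\eps)$. Choose $M$ with
$\Pi\{\theta\in\cH:|\theta|>M\}\le\eps\delta/4$. Let $\Pi_1$ be the
restriction of $\Pi$ to $\{\theta\in\cH:|\theta|\le M\}$, let
$\Pi_2=\Pi-\Pi_1$, and split $p=p_1+p_2$ accordingly. Using
$(e^z-1)^2\le2(\cosh2z-1)$ and Cauchy--Schwarz, we obtain
\[
\frac{|\nu-p(x)\gamma|(B(x,r))}{\gamma(B(x,r))}
\le\Big(2\int\Lambda^\theta(x)^2\,\Pi_1(d\theta)
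\int\big(c_r^\theta(x)-1\big)\,\Pi_1(d\theta)\Big)^{1/2}
+\int\Lambda_r^\theta(x)\,\Pi_2(d\theta)+p_2(x).
\]
Consider the three terms at $r=r_{J(x)}$.

In the first term, the first integral is finite almost everywhere and does
not depend on $r$. The tame function $\int c_r^\theta\,\Pi_1(d\theta)$ is
almost everywhere at least $\Pi_1(\cO)$, and by Lemma~\ref{lem:fixed}(a) it
tends to this value in $L^1$ as $r\to0$. By \eqref{eq:transfer}, used with an
arbitrarily small parameter, it also does so in probability at $r=r_J$. Thus
the first term tends to zero in probability.

The second term is tame. By Lemmas~\ref{lem:key} and~\ref{lem:fixed}(b), it
exceeds $\eps$ with probability at most $\delta/2+o(1)$ as $r\to0$. By
\eqref{eq:transfer}, at $r=r_J$ it exceeds $2\eps$ with probability at most
$\eps+o(1)$. The third term exceeds $\eps$ with probability at most $\eps$,
by Markov's inequality. Since $\eps$ is arbitrary, the left side tends to
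zero in probability. Together with \eqref{eq:level} and \eqref{eq:tight} this
proves \eqref{eq:lebesgue}.

Now consider the model \eqref{eq:model} with an admissible signal. It is
enough to argue on the event that the \emph{test} signal lies in a given
coset. Translating all objects, we may assume that this coset is $\cH$. We
have $\mu_\pm=\Pi_\pm*\gamma$ with $\Pi_\pm=\P[\Theta\in\cdot\,,Y=\pm1]$. Let
$p_\pm$ be the corresponding densities and $p=p_++p_-$. On the event under
consideration, $X$ has the sub-probability law $p\gamma$, and
$\eta(X)=p_+(X)/p(X)$ almost surely.

Fix $M>4$ and let $\ell=\lfloor\log(m/(4M^2K))\rfloor$, which tends to
infinity. Outside an event of probability $4/M$, we have $p(X)\ge1/M$ and the
bounds in \eqref{eq:mass} hold. There, \eqref{eq:level} and
\eqref{eq:lebesgue} give
\[
\mu(B(X,r_J))\ge\big(1/M-o_\P(1)\big)e^{-\ell}\ge\big(4-o_\P(1)\big)MK/m .
\]
So $\rho_m\le r_J$, apart from an event whose probability tends to zero. The
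ball $B(X,\rho_m)$ is then contained in $B=B(X,r_J)$, and
\[
|\eta_m-\eta(X)|\le
\frac{|\mu_+-p_+(X)\gamma|(B)+|\mu-p(X)\gamma|(B)}{K/(Mm)}=o_\P(1)
\]
by \eqref{eq:lebesgue}. As $M$ is arbitrary, $\eta_m-\eta(X)\to0$ in
probability. By \eqref{eq:plugin} and the binomial law of the vote, we have
proved our main result.

\begin{thm}\label{thm:main}
Let $W$ be any centred Gaussian element with full support in any separable
Banach space. Let $X=\Theta+W$, where $(\Theta,Y)$ is independent of $W$ and
$\Theta$ lies almost surely in a countable union of translates of the
Cameron--Martin space of $W$. If $K\to\infty$ and $K/m\to0$, then
\[
\E R(\NN_K)\longrightarrow R^* .
\]
For $K=1$ we have
$\E R(\NN_1)\to2\E[\eta(X)(1-\eta(X))]\le2R^*(1-R^*)$.
\end{thm}

The theorem also covers every continuous norm on $\cO$, since passing to the
completion does not change $\cH$. For Brownian noise, for example, one may use
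the supremum norm, any $L^p$ norm, or a H\"older norm of order below $1/2$ on
the corresponding separable space. Choosing one fixed signal per class shows
that \emph{any} two Gaussian classes with a common non-degenerate covariance
are classified consistently, whether their laws are equivalent or singular.

There is also a Bayesian reading. For a Borel function $g$ with values in
$[0,1]$, let $\P[Y=+1\mid\Theta]=g(\Theta)$. The convergence of $\eta_m$
implies that, when $K\to\infty$, the average of $g$ over the signals of the
$K$ neighbours converges in probability to $\E[g(\Theta)\mid X]$. Thus the
nearest-neighbour form of approximate Bayesian computation \cite{BCG} is
consistent in this model without any summary statistic.

\section{The case of two Gaussian classes}\label{sec:gauss}

To see what happens for rougher signals, we compare balls with the RBF kernel
classifier. Let $(\kappa_i)$ be a finite or summable sequence of positive
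variances, let $z\in\ell^2$ be a test point, and let the $\xi_i$ be
independent standard normal. For an integer $N\ge0$ put
\[
Q=\frac12\sum_i(z_i-\sqrt{\kappa_i}\,\xi_i)^2,\qquad
V(q)=\frac{\E\big[(q-Q)^{N/2};\,Q\le q\big]}{\Gamma(1+N/2)},\qquad
L(t)=\E e^{-tQ}.
\]
For $N=0$, $V(q)$ is the mass of a ball of radius $\sqrt{2q}$. The function
$L$ is the mean of an RBF kernel of bandwidth $t^{-1/2}$, and
\begin{equation}\label{eq:L}
\begin{split}
\log L(t)&=-\frac12\sum_i\Big[\log(1+t\kappa_i)+\frac{tz_i^2}{1+t\kappa_i}\Big],\\
(\log L)''(t)&=\sum_i\Big[\frac{\kappa_i^2}{2(1+t\kappa_i)^2}
+\frac{\kappa_iz_i^2}{(1+t\kappa_i)^3}\Big].
\end{split}
\end{equation}
The function $V$ is strictly increasing and, by Pr\'ekopa's theorem,
log-concave. Thus $g_t(q)=t^{1+N/2}e^{-tq}V(q)/L(t)$ is a log-concave
probability density on $(0,\infty)$. Its mean is $(1+N/2)/t-(\log L)'(t)$ and
its variance is $\sigma(t)^2=(1+N/2)/t^2+(\log L)''(t)$.

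A log-concave density with standard deviation $\sigma$ has its maximum
between $1/(\sqrt{12}\,\sigma)$ and $1/\sigma$ \cite[Appendix~B]{BL}, and its
modes lie within $\sqrt3\,\sigma$ of its mean \cite{JR}. Now take two
sequences of variances, indicated by $\pm$. Given $q>0$, let $t>0$ be a
supergradient of $\log V_-$ at $q$. Then $q$ is a mode of the density
associated with $V_-$, and therefore
\begin{equation}\label{eq:saddle}
\frac{V_+(q)}{V_-(q)}\le\sqrt{12}\;\frac{\sigma_-(t)}{\sigma_+(t)}\,
\frac{L_+(t)}{L_-(t)} .
\end{equation}

Let us first apply this to Brownian motion in $L^2[0,1]$. It has the
orthonormal expansion $W=\sum_i\sqrt{\omega_i}\,\xi_i\psi_i$ with
$\omega_i=\pi^{-2}(i-\frac12)^{-2}$. Let class $-1$ be pure noise, and let
class $+1$ carry the independent Gaussian signal
\begin{equation}\label{eq:signal}
\Theta=\sum_i\sqrt{s_i\omega_i}\,\xi_i'\psi_i,\qquad s_i=b\,i^{-\alpha},
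\quad b>0,\ \alpha\ge0 .
\end{equation}
A test object has $z_i^2=\tau_i\omega_i\chi_i^2$, with independent standard
normal $\chi_i$, where $\tau_i=1$ in class $-1$ and $\tau_i=1+s_i$ in class
$+1$. Writing $k_i=t\omega_i/(1+t\omega_i)$, we get from \eqref{eq:L}
\[
2\log\frac{L_-(t)}{L_+(t)}=\sum_i\log(1+s_ik_i)
-\sum_i\frac{\tau_is_ik_i^2}{1+s_ik_i}\,\chi_i^2 .
\]
Let $\alpha<1$ and $t\to\infty$. The weights of the $\chi_i^2$ are bounded
and non-increasing in $i$, and their sum tends to infinity. By the strong law
and summation by parts, replacing each $\chi_i^2$ by $1$ changes the second
sum by a factor $1+o(1)$, almost surely. Both sums are then Riemann sums in
$u=i/\sqrt t$. With $k(u)=1/(1+\pi^2u^2)$ and $c=\sqrt{1+b}$, we find that
almost surely
\[
2\,t^{-(1-\alpha)/2}\log\frac{L_-(t)}{L_+(t)}\longrightarrow
\begin{cases}
b\int_0^\infty u^{-\alpha}k(u)(1-k(u))\,du, & 0<\alpha<1,\\[2pt]
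(c-1)\big(1-\tau_1/(2c)\big), & \alpha=0 .
\end{cases}
\]
In the second case $\tau_1\in\{1,c^2\}$. So the limit is positive for test
objects of \emph{both} classes if $0<\alpha<1$, or if $\alpha=0$ and $c<2$.

Use \eqref{eq:saddle} with $N=0$. As $q\to0$ we have $\log V_-(q)\to-\infty$,
hence $t\to\infty$. Also $\sigma_-(t)/\sigma_+(t)=O(t)$ by \eqref{eq:L}. Thus
$V_+(q)/V_-(q)\to0$ almost surely whenever the limit above is positive. Since
$\rho_m\to0$ in probability, the proportion of positive votes then tends to
zero in probability. When the limit is negative, the same argument applies
with the classes exchanged. Finally, $\Theta\in\cH$ almost surely when
$\alpha>1$, so that Theorem~\ref{thm:main} applies. This proves the following.

\begin{thm}\label{thm:brown}
In $L^2[0,1]$, let class $-1$ be Brownian motion $W$ and class $+1$ be
$W+\Theta$, with $\Theta$ as in \eqref{eq:signal}. Let both classes have
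positive probability, and let $K/m\to0$.
\begin{enumerate}
\item If $\alpha>1$ and $K\to\infty$, then $\E R(\NN_K)\to R^*$.
\item If $0<\alpha<1$, then $K$-NN predicts $-1$ with probability tending to
one, so that $\E R(\NN_K)\to\P[Y=+1]$.
\item If $\alpha=0$, the classes are Brownian motions of volatilities $1$ and
$c=\sqrt{1+b}$. Then $\E R(\NN_K)$ tends to $\P[Y=+1]$ if $c<2$, and to $0$
if $c>2$.
\end{enumerate}
\end{thm}

For $\alpha\le1/2$ the two laws are singular, so the Bayes risk is zero,
while the limiting risk $\P[Y=+1]$ may be arbitrarily close to one. The
signal \eqref{eq:signal} has Sobolev smoothness of every order below
$(1+\alpha)/2$, and $\cH$ corresponds to order one. Hence $\cH$ cannot be
replaced in Theorem~\ref{thm:main} by a Sobolev space of any lower order.

Let us now take any two Gaussian laws $\gamma_\pm$ with full support in
$\cO$, with means $a_\pm$ and a common Cameron--Martin space. Their
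covariances $\Sigma_\pm$ are then equivalent inner products on the dual
$\cO^*$. On its completion under $\Sigma_+$, which we identify with $\cH$, we
can write
\[
\Sigma_-(\lambda,\lambda)=\Sigma_+((I-S)\lambda,\lambda),
\]
where $S$ is bounded and self-adjoint and $I-S\ge c_0I$ for some $c_0>0$. We
show that $S$ alone decides whether every norm works.

Suppose first that $S$ is of trace class, with eigenvalues $s_i$ and an
orthonormal eigenbasis $(h_i)$. Put
\[
W=\sum_i\sqrt{\min(1,1-s_i)}\;\xi_ih_i,\qquad
\Theta_\pm=a_\pm+\sum_i\sqrt{\max(\pm s_i,0)}\;\xi_i'h_i .
\]
The first series converges in $\cO$ by the contraction principle, and its
Cameron--Martin space is $\cH$. The second converges in $\cH$ because
$\sum_i|s_i|<\infty$. Since $\Theta_\pm+W$ has law $\gamma_\pm$,
Theorem~\ref{thm:main} applies in every continuous norm.

Suppose next that $S$ is not of trace class. Exchanging the classes if
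necessary, we may assume that its positive part has infinite trace. Fix
positive class probabilities $P_\pm$ and a sequence $K$ with $K/m\to0$. We
construct a bad norm by repeating the following step.

\begin{lem}\label{lem:step}
Let $u:\cO\to\mathbb R^N$ be a continuous linear surjection, $N\ge1$, and let
$\eps>0$. There are a continuous linear map $z:\cO\to\mathbb R^n$ and
positive numbers $c_m\to0$ such that, for all large $m$, $K$-NN with the
seminorm $(|u(x)|_2^2+c_m|z(x)|_2^2)^{1/2}$ misclassifies a test object from
class $+1$ with probability at least $1-\eps$.
\end{lem}

\begin{proof}
Consider the functionals in $\cO^*$ that vanish at $a_+-a_-$ and are
orthogonal to the components of $u$ under both $\Sigma_+$ and $\Sigma_-$.
They form a subspace of finite codimension. So the compressions of $S$ to its
finite-dimensional subspaces have arbitrarily large trace. Diagonalise such a
compression and keep the positive eigenvalues $s_1,\dots,s_n$. This gives a
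map $z$ such that $z(X)$ is independent of $u(X)$ in each class. After a
common translation, $z(X)$ has law $N(0,I)$ in class $+1$ and
$N(0,\operatorname{diag}(1-s_i))$ in class $-1$. Here $0<s_i\le1-c_0$, and
$s=\sum_is_i\le n$ is as large as we wish.

Define $V_\pm$, $L_\pm$ and $\sigma_\pm$ from these variances, with the given
$N$ and a test point $z\sim N(0,I)$. Let $s\to\infty$, and restrict $t$ to
$[\frac14,\frac12]$. On the event $|z|_2^2\le2n$, whose probability tends to
one, \eqref{eq:L} shows that $\sigma_\pm(t)^2$ lie between two positive
constants times $n$.

Put $D(t)=t(\log L_-)'(t)-\log L_-(t)$, and let $q_t$ be a mode of
$e^{-tq}V_-(q)$. The bounds on the mode and maximum of a log-concave density
give $\log V_-(q_t)=-D(t)+O(\sqrt n)$. The variable $D(t)$ is an affine
function of the $z_i^2$ with bounded coefficients, so
$D(t)=\E D(t)+O_\P(\sqrt n)$. Moreover $D'(t)=t(\log L_-)''(t)$ is at least a
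positive constant times $n$. Define the deterministic level $w$ by
\[
\log w=-\tfrac12\big(\E D(\tfrac14)+\E D(\tfrac12)\big).
\]
With probability tending to one, $V_-(q_{1/2})<w<V_-(q_{1/4})$. The solution
$q=q(z)$ of $V_-(q)=w$ then has a supergradient $t\in[\frac14,\frac12]$. For
all such $t$, \eqref{eq:L} gives
\[
\log\frac{L_-(t)}{L_+(t)}\ge\frac{t}{2(1+t)}\sum_is_i\Big(1-\frac{z_i^2}2\Big)
\ge\frac s{40},
\]
the last step with probability tending to one by Chebyshev's inequality. By
\eqref{eq:saddle}, $V_+(q)/w\to0$ in probability as $s\to\infty$.

Let $p_\pm$ be the densities of $u(X)$ in the two classes. Choose $M$ so
large that both $P_\pm p_\pm(u(X))$ lie in $[1/M,M]$ with probability at
least $1-\eps/4$ in class $+1$. Then fix the map $z$ so that
$V_+(q)\le w/M^4$ with probability at least $1-\eps/4$. Define $c_m$ by
$(2\pi c_m)^{N/2}w=M^2K/m$. Integrating first over $u$ shows that the ball of
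radius $\sqrt{2c_mq}$ around a test object $x$ has $\gamma_\pm$-measure
\[
(1+o(1))\,p_\pm(u(x))\,(2\pi c_m)^{N/2}\,V_\pm(q)\qquad(m\to\infty).
\]
On the two events above, this ball contains in expectation at least
$(1-o(1))MK$ training objects of class $-1$ and at most $(1+o(1))K/M$ of
class $+1$. By the inequalities of Chebyshev and Markov, with probability
$1-O(1/M)$ it contains at least $K$ of the former and fewer than $K/2$ of the
latter. The vote is then negative. Taking $M$ large proves the lemma.
\end{proof}

We now build a sum of squares of continuous functionals in stages. At stage
$k$, first add a small positive multiple of the squared coordinate $x_k^2$.
The sum so far has the form $|u(x)|_2^2$ with $u$ surjective. Then apply
Lemma~\ref{lem:step} with $\eps=1/k$ and a sample size $m_k>m_{k-1}$. Both
additions can be made smaller than any prescribed multiple of $\|x\|^2$.

The $m_k$ distances from the test object are almost surely distinct. So we
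may require all later additions to be so small that together they change the
order of these distances with probability at most $1/k$. The limit is the
square of a continuous Hilbertian norm. In this norm, class $+1$ is
misclassified with probability at least $1-2/k$ at sample size $m_k$.

Finally, $R^*<P_+$. Indeed, equality would mean
$P_+\gamma_+\le P_-\gamma_-$, which is impossible because some functional has
a larger variance under $\gamma_+$ than under $\gamma_-$. We have obtained
the following criterion.

\begin{thm}\label{thm:trace}
Let the two classes have positive probabilities and Gaussian laws with full
support in $\cO$, arbitrary means and a common Cameron--Martin space. Let
$K\to\infty$ and $K/m\to0$. The following are equivalent.
\begin{enumerate}
\item $\E R(\NN_K)\to R^*$ for every continuous norm on $\cO$.
\item $\E R(\NN_K)\to R^*$ for every continuous Hilbertian norm on $\cO$.
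\item The relative difference $S$ of the two covariances is of trace class.
\end{enumerate}
If these fail, there is a continuous Hilbertian norm in which, along a
sequence of sample sizes, one class is misclassified with probability tending
to one.
\end{thm}

\section{Conclusions and Future Work}

We have shown that the classical guarantees for $K$-NN hold in every norm
when the objects are signals of finite energy in Gaussian noise. The reason
is convexity. A ball cannot favour a false signal on average
(Lemma~\ref{lem:key}), and the radius selected by a test object cannot
exploit the rare exceptions (Theorem~\ref{thm:decouple}). For Gaussian
classes, a difference in the means never causes inconsistency. A difference
in the covariances does so in some norm as soon as it is not of trace class.

Our results give no rate of convergence. Since Lemma~\ref{lem:key} and
Theorem~\ref{thm:decouple} are non-asymptotic and free of the dimension, they
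may be useful for finite-sample guarantees of the kind sought in \cite{GH}.
Theorem~\ref{thm:brown} leaves open the boundary cases $\alpha=1$ and $c=2$.
We also do not know whether the countable set of templates in
Theorem~\ref{thm:main} can be replaced by a finite-dimensional subspace. This
would cover random intercepts, and would be a step towards removing the
assumption of a common Cameron--Martin space from Theorem~\ref{thm:trace}.

\begin{thebibliography}{99}\small

\bibitem{BCC} A. Ba\'{\i}llo, A. Cuevas and J. A. Cuesta-Albertos. Supervised
classification for a family of Gaussian functional models. \emph{Scand. J.
Statist.} 38, 2011.

\bibitem{BBW} G. Biau, F. Bunea and M. Wegkamp. Functional classification in
Hilbert spaces. \emph{IEEE Trans. Inform. Theory} 51, 2005.

\bibitem{BCG} G. Biau, F. C\'erou and A. Guyader. New insights into
approximate Bayesian computation. \emph{Ann. Inst. H. Poincar\'e Probab.
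Statist.} 51, 2015.

\bibitem{BL} S. Bobkov and M. Ledoux. One-dimensional empirical measures,
order statistics, and Kantorovich transport distances. \emph{Mem. Amer. Math.
Soc.} 261, 2019.

\bibitem{Bogachev} V. I. Bogachev. \emph{Gaussian Measures}. American
Mathematical Society, 1998.

\bibitem{CG} F. C\'erou and A. Guyader. Nearest neighbor classification in
infinite dimension. \emph{ESAIM Probab. Stat.} 10, 2006.

\bibitem{Chatterjee} S. Chatterjee. Fluctuations of eigenvalues and second
order Poincar\'e inequalities. \emph{Probab. Theory Related Fields} 143, 2009.

\bibitem{CH} T. Cover and P. Hart. Nearest neighbor pattern classification.
\emph{IEEE Trans. Inform. Theory} 13, 1967.

\bibitem{DLS} Yu. Davydov, M. Lifshits and N. Smorodina. \emph{Local
Properties of Distributions of Stochastic Functionals}. American Mathematical
Society, 1998.

\bibitem{DL} S. Dereich and M. Lifshits. Probabilities of randomly centered
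small balls and quantization in Banach spaces. \emph{Ann. Probab.} 33, 2005.

\bibitem{DGL} L. Devroye, L. Gy\"orfi and G. Lugosi. \emph{A Probabilistic
Theory of Pattern Recognition}. Springer, 1996.

\bibitem{GH} T. Graepel and R. Herbrich. A PAC-Bayesian analysis of
distance-based classifiers: Why nearest-neighbour works! arXiv:2109.13889,
2021.

\bibitem{GPWW} L. Gy\"orfi, V. G. Pestov, H. Walk and R. Weiss. On
$k$-nearest-neighbor regression in metric spaces. arXiv:2610.41896, 2026.

\bibitem{GW} L. Gy\"orfi and R. Weiss. Universal consistency and rates of
convergence of multiclass prototype algorithms in metric spaces. \emph{J.
Mach. Learn. Res.} 22, 2021.

\bibitem{HMN} P. Hall, J. S. Marron and A. Neeman. Geometric representation
of high dimension, low sample size data. \emph{J. Roy. Statist. Soc. B} 67,
2005.

\bibitem{HKSW} S. Hanneke, A. Kontorovich, S. Sabato and R. Weiss. Universal
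Bayes consistency in metric spaces. \emph{Ann. Statist.} 49, 2021.

\bibitem{JR} N. L. Johnson and C. A. Rogers. The moment problem for unimodal
distributions. \emph{Ann. Math. Statist.} 22, 1951.

\bibitem{NP} I. Nourdin and G. Peccati. \emph{Normal Approximations with
Malliavin Calculus}. Cambridge University Press, 2012.

\bibitem{Pestov} V. G. Pestov. Universal consistency of the $k$-NN rule in
metric spaces and Nagata dimension. III. arXiv:2512.17058, version of June
2026.

\bibitem{Preiss} D. Preiss. Gaussian measures and the density theorem.
\emph{Comment. Math. Univ. Carolin.} 22, 1981.

\bibitem{PRT} D. Preiss, E. Riss and J. Ti\v{s}er. A set of positive Gaussian
measure with uniformly zero density everywhere. \emph{J. Eur. Math. Soc.} 23,
2021.

\bibitem{Prekopa} A. Pr\'ekopa. On logarithmic concave measures and
functions. \emph{Acta Sci. Math. (Szeged)} 34, 1973.

\bibitem{Stone} C. J. Stone. Consistent nonparametric regression. \emph{Ann.
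Statist.} 5, 1977.

\bibitem{LDT1} The Lebesgue differentiation theorem in infinite dimensions.
Preprint, arXiv:2612.15441, 2026.

\bibitem{LDT2} The Lebesgue differentiation theorem under renorming in
infinite dimensions. Preprint, arXiv:2612.20851, 2026.

\end{thebibliography}
\end{document}
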